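# GENERIC DEGENERACY IN FREE MATERIAL DESIGN. THE MULTI-LOAD CASE AT A LOADED BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stiffest material for a single load is singular, and the customary remedy is to design against several loads. A count of dimensions suggests that three loads in the plane and six in space should suffice. We examine this for the worst-case problem with constant trace bounds, near a smooth loaded part of the boundary. In space, for any number of loads chosen generically (in Baire's sense) among the continuous ones, the smallest eigenvalue of every optimal elasticity tensor has essential infimum zero near every point of that part. The same holds in little Hölder classes of exponent below $1/12$, and contact conditions elsewhere are allowed. For generic $C^\infty$ loads without contact, no optimal tensor is smooth and positive definite up to the boundary near any such point. The plane is different. For a smooth, simply connected, unsupported body with inactive resource constraint, three loads give a positive definite optimum on an open set of load scenarios.

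## 1. Introduction

In free material design one looks for the stiffest elastic body in a domain $\Omega\subset\mathbb R^n$, $n=2,3$, with the whole elasticity tensor $E(x)$ as the design variable. The tensor has to be positive semidefinite, and its trace measures its cost. Bendsøe et al. [2] found that for one load the optimal tensor has rank one. Such a material resists a single strain at each point and offers no resistance to the strains orthogonal to it.

This fragility is a main reason for passing to *multi-load design* (MLD). Weighted sums of compliances were treated in [1]. Ben-Tal, Kočvara, Nemirovski and Zowe [4] treated the worst case with contact, proved that an optimal design exists, and reduced the discretized problem to a semidefinite program. In the stress formulation of Czarnecki and Lewiński [6, 11], the optimal tensor is proportional to the square root of $\sum_\ell\lambda_\ell\,\sigma^\ell\otimes\sigma^\ell$, where $\sigma^\ell$ are the optimal stresses and $\lambda_\ell$ the weights. It is thus nonsingular where these stresses span the symmetric matrices, which takes at least three loads in the plane and six in space. Other work admits singular tensors [5] or excludes them by an explicit lower bound [9, 13].

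The optimal stresses, however, are not data that one may put in general position. So a basic question remains: *do sufficiently many loads in general position make the optimal material nondegenerate?* We know of no earlier result that goes beyond the pointwise count above and particular examples.

We show that in space the answer is negative at a smooth loaded boundary, for every number of loads. Theorem 3.1 treats arbitrary measurable designs under generic loads of low regularity. Theorem 3.2 treats smooth designs under generic smooth loads, without contact. Theorem 3.3 shows that both statements fail in the plane when the resource constraint is inactive. The proofs are collected in Section 5.

## 2. Problem formulation and optimality conditions

We use the model of [4] with constant trace bounds. Let $\Omega$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $\mathbb S$ be the Euclidean space of symmetric $n\times n$ matrices, of dimension $d=3$ or $6$. A *design* is a measurable field of symmetric operators on $\mathbb S$ belonging to
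$$\mathcal E=\Big\{E\ \Big|\ E\succeq0,\quad r^-\le \operatorname{tr}E\le r^+,\quad \int_\Omega \operatorname{tr}E\,dx\le\alpha\Big\}.$$
A *scenario* $f=(f^1,\dots,f^L)$ consists of $L$ loads on $\Gamma'\subset\Gamma$. With $e(u)$ the symmetric gradient, put
$$a_E(u)=\int_\Omega\langle Ee(u),e(u)\rangle\,dx,\qquad (f,u)=\int_{\Gamma'}\langle f,u\rangle\,dS.$$
For $L$-tuples these expressions are summed over $\ell$. The MLD problem is
$$c^*=\min_{E\in\mathcal E}\max_{\ell}c_\ell(E),\qquad c_\ell(E)=\sup_{u\in U^\ell}\{2(f^\ell,u)-a_E(u)\},\tag{2.1}$$
where the sets $U^\ell\subset H^1(\Omega)^n$ describe supports and obstacles. We speak of optimal designs only when $c^*<\infty$. Throughout we assume:

- **A.** The numbers $r^\pm,\alpha$ satisfy $0\le r^-<r^+$ and $\alpha>r^-|\Omega|$.
- **B.** The set $\Gamma'$ is nonempty, open in $\Gamma$ and of class $C^\infty$. Each $U^\ell$ is closed and convex, contains $0$, and is invariant under adding fields whose trace has compact support in $\Gamma'$.

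Thus no support or obstacle acts on $\Gamma'$. The body is *unsupported* if all $U^\ell$ equal $H^1(\Omega)^n$.

A vector $\lambda$ of the unit simplex is a *multiplier* if $\sum_{\lambda_\ell>0}\lambda_\ell c_\ell(E')\ge c^*$ for all $E'\in\mathcal E$. Multipliers exist. Separation in $\mathbb R^L$ gives the inequality for all $E'$ with finite compliances. Any other $E'$ is approximated by $(1-\theta)E'+\theta E$ with $E$ optimal, whose compliances are at most $c^*/\theta$, and convexity finishes the argument. Every optimal design minimizes the weighted sum. The loads with $\lambda_\ell>0$ are called *active*, and their compliance is $c^*$.

Near $\Gamma'$ we use smooth boundary normal coordinates $y=(y',y_n)$, with $y_n$ the distance to the boundary. A *box* is a set
$$Q=\{y'\in(-R,R)^{n-1},\ 0<y_n<R\}\subset\Omega$$
whose closure lies in such a chart. We denote its bottom by $\Sigma$ and require $\overline\Sigma\subset\Gamma'$. A *cut-off* is a smooth nonnegative function vanishing near $\partial Q\setminus\Sigma$.

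We write $dx=J\,dy$ and fix a smooth orthonormal frame $\tau_1,\dots,\tau_n$, with $\tau_1$ parallel to $\partial_1$ and $\tau_n=\partial_n$. Components refer to this frame, and repeated frame indices are summed. Derivatives $\partial_j$ and differences $\delta_hv=v(\cdot+h)-v$ are taken in $y$, componentwise.

For an $L$-tuple $w$ of displacements, the components $w_i$ and $e_{ij}$ are *vectors in $\mathbb R^L$*, and a dot denotes their scalar product. The following lemma is a local form of the complementarity behind the semidefinite program of [4].

**LEMMA 2.1.** *Let $E$ be optimal, let $\lambda$ be a multiplier, and suppose that $E\succeq\kappa I$ in a box $Q$, with $\kappa>0$. Put $p^\ell=\sqrt{\lambda_\ell}f^\ell$. Then there are $w\in H^1(Q)^{n\times L}$ and a function $\mu$ such that $e=e(w)$ and $\sigma=Ee$ satisfy*
$$\int_Q\langle\sigma,e(\varphi)\rangle\,dx=(p,\varphi)\quad\text{for all }\varphi\in H^1\text{ vanishing near }\partial Q\setminus\Sigma,\tag{2.2}$$
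$$\sum_\ell e(w^\ell)\otimes e(w^\ell)=\mu I,\quad\text{that is,}\quad e_{ij}\cdot e_{kl}=\tfrac\mu2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\tag{2.3}$$
$$\delta_h(\operatorname{tr}E)\,\delta_h\mu\ge0\quad\text{a.e., for every }h.\tag{2.4}$$
*Here $w^\ell=0$ for inactive loads. If $r^-<\operatorname{tr}E<r^+$ a.e. in $Q$, then $\mu$ is constant.*

*Proof.* Fix an active $\ell$, and let $u_j$ be a maximizing sequence for $\Phi(u)=2(f^\ell,u)-a_E(u)$. We have
$$\Phi((1-\theta)u+\theta u')=(1-\theta)\Phi(u)+\theta\Phi(u')+\theta(1-\theta)a_E(u-u').$$
The choice $\theta=1/2$ and Korn's inequality show that $e(u_j)\to e(u^\ell)$ in $L^2(Q)$ for some $u^\ell\in H^1(Q)^n$. Taking $u=u_j$, letting $j\to\infty$ and then $\theta\to0$, we get
$$\Phi(u')\le c_\ell(E)-\kappa\|e(u')-e(u^\ell)\|_{L^2(Q)}^2\qquad(u'\in U^\ell).\tag{2.5}$$
Put $w^\ell=\sqrt{\lambda_\ell}u^\ell$. The competitors $u_j+t\varphi$ give (2.2).

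Let $G$ be the left side of the first equation in (2.3). For a bounded symmetric field $H$ supported in $Q$, (2.5) yields
$$\sum_\ell\lambda_\ell c_\ell(E+tH)\le c^*-t\int_Q\operatorname{tr}(HG)\,dx+O(t^2).$$
Hence $\int\operatorname{tr}(HG)\le0$ whenever $E+tH\in\mathcal E$ for small $t>0$. Every trace-free $H$ qualifies, which proves (2.3).

Next let $s<s'$, and let $A\subset\{\operatorname{tr}E\le s\}$ and $A'\subset\{\operatorname{tr}E\ge s'\}$ be subsets of $Q$ of positive measure. The direction $H=(1_A/|A|-1_{A'}/|A'|)I$ shows that the mean of $\mu$ on $A$ is at most its mean on $A'$. With $s,s'$ rational this gives (2.4). If neither trace bound is attained, material can be moved in both directions between any two sets on which the trace stays away from the bounds. Then $\mu$ is constant. □

## 3. The main results

Let $X^\infty$ be the Fréchet space of scenarios on $\overline{\Gamma'}$ that are restrictions of $C^\infty$ fields on $\mathbb R^n$. For an unsupported body we include only balanced loads, that is, loads doing no work on rigid motions. For $0\le\beta<1$, let $X^\beta$ be the closure of $X^\infty$ in the $C^{0,\beta}$ norm, so that $X^0$ consists of the continuous scenarios. A property is *generic* if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

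**THEOREM 3.1.** *Let $L$ be arbitrary and $0\le\beta<1/12$. For generic $f\in X^\beta$ the following holds for every optimal design $E$ and every ball $B$ centred on $\Gamma'$.*

(i) *If $n=3$, then $\operatorname*{ess\,inf}_{B\cap\Omega}\operatorname{eig}_{\min}E=0$.*

(ii) *If $n=2$, the same is true provided that $r^-<\operatorname{tr}E<r^+$ a.e. in $B\cap\Omega$.*

The set $\mathcal E$ is weak\* compact and compliances are weak\* lower semicontinuous. So for the scenarios in (i), a constraint $E\succeq\varepsilon I$ strictly raises the optimal value, however small $\varepsilon>0$ is. Likewise, the essential infimum in (i) tends to zero along every minimizing sequence of designs.

Generic loads in $X^\beta$ are rough, but an obstruction remains for smooth loads. To state it we exclude contact:

- **C.** Either the body is unsupported, or all $U^\ell$ equal one closed subspace on which $\|e(u)\|_{L^2}$ is an equivalent norm.

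**THEOREM 3.2.** *Let $n=3$, let $L$ be arbitrary, and assume* **C**. *For generic $f\in X^\infty$, no optimal design is $C^\infty$ and positive definite on $\overline{B\cap\Omega}$ for any ball $B$ centred on $\Gamma'$.*

The last result shows that the proviso in Theorem 3.1(ii) cannot be dropped, and that Theorem 3.2 is false for $n=2$. We write $\nu$ for the outer normal.

**THEOREM 3.3.** *Let $\Omega\subset\mathbb R^2$ be smooth, simply connected and unsupported. Let $\Gamma'=\Gamma$, $\alpha\ge r^+|\Omega|$ and $0<\beta<1$. Let the constant matrices $\bar\sigma^1,\dots,\bar\sigma^L$ span $\mathbb S$, and put $\bar f^\ell=\bar\sigma^\ell\nu$. Then for all $f$ in a neighbourhood of $\bar f$ in $X^\beta$, the optimal design is unique, of class $C^{0,\beta}$ and positive definite on $\overline\Omega$. It is $C^\infty$ if $f\in X^\infty$.*

We do not decide whether generic $C^\infty$ loads can have an optimal design that is uniformly positive definite but not smooth. Nor do we claim that $\det E$ vanishes on a set of positive measure, or that $E$ degenerates away from the boundary.

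## 4. Examples

**Example 1.** Take an unsupported body with $\Gamma'=\Gamma$ and the $d$ loads $\bar\sigma^\ell\nu$, where the $\bar\sigma^\ell$ form an orthonormal basis of $\mathbb S$. Let $r=\min\{r^+,\alpha/|\Omega|\}$. The design $\bar E=(r/d)I$ has displacements $u^\ell=(d/r)\bar\sigma^\ell x$ and equal compliances. It maximizes $\sum_\ell a_E(u^\ell)=(d/r)^2\int\operatorname{tr}E$ over $\mathcal E$, so it is optimal.

Positive definite optima therefore exist in both dimensions. In the setting of Theorem 3.3 this one survives all small perturbations of the loads. By Theorems 3.1 and 3.2 its spatial counterpart does not.

**Example 2.** The difference between the dimensions is visible in layered perturbations. In Cartesian coordinates, the tensor field $\chi(x_3)(\tau_1^{\otimes4}-\tau_2^{\otimes4})$ has trace zero and maps every constant strain to a divergence-free stress. Adding it costs nothing and does not disturb interior equilibrium. In the plane, the only tensors that transmit no traction across a layer are the multiples of $\tau_1^{\otimes4}$, and they change the trace.

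**Example 3.** The loaded part of the boundary is the only delicate one. Suppose an optimal design and its displacements are smooth, and the design is positive definite, up to a free or clamped part. Then (2.3) gives $\mu E_{nnnn}=\sigma_{nn}\cdot e_{nn}=0$ on a free part, and $\mu=|e_{11}|^2=0$ on a clamped part. In both cases no active load strains the material there.

## 5. Proofs of Theorems 3.1–3.3

### 5.1. Tangential differences

Call $(E,w)$ a *$K$-solution* for $p$ in a box $Q$ if (2.2)–(2.4) hold, $K^{-1}I\preceq E\preceq KI$ and $\|w\|_{H^1}\le K$. For $n=2$ we also require $\mu$ to be constant.

Although $E$ is only measurable, (2.3) and (2.4) let us use difference quotients, much as in the regularity theory for stresses in plasticity [3].

**LEMMA 5.1.** *Let $(E,w)$ be a $K$-solution and $\zeta$ a cut-off. For small $h$ with $h_n=0$,*
$$\|\zeta\delta_hw\|_{H^1}^2\le C|h|^2+C\Big|\int_\Sigma J\zeta^2\langle\delta_hp,\delta_hw\rangle\,dy'\Big|,$$
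*where $C$ depends only on $K,Q,\zeta$. If $\zeta$ also vanishes near $\Sigma$, this holds for all small $h$, without the last term.*

*Proof.* Put $Y=\|\zeta\delta_hw\|_{H^1}$, $a=J\zeta^2$ and $Tv=\delta_{-h}(a\,\delta_hv)$. For smooth $b$ we have $Tb=O(|h|^2)$ and
$$T(bv)-bTv=vTb-a\,\delta_hb\,\delta_hv-a(\cdot-h)\,\delta_{-h}b\,\delta_{-h}v.$$
If $v$ is a component of $w$ or $\nabla w$, the right side has $L^2$ norm at most $C|h|(Y+|h|)$.

Both $Tw$ and $\partial_jTw-T\partial_jw=\delta_{-h}(\partial_ja\,\delta_hw)$ are differences of smooth multiples of $\zeta\delta_hw$, so their $L^2$ norms are at most $C|h|Y$. Since $e(\cdot)$ is a first-order operator with smooth coefficients,
$$\|J\,e(J^{-1}Tw)-Te(w)\|_{L^2}\le C|h|(Y+|h|).$$
Testing (2.2) with $J^{-1}Tw$ therefore gives
$$\int_Qa\langle\delta_h\sigma,\delta_he\rangle\,dy\le\int_\Sigma a\langle\delta_hp,\delta_hw\rangle\,dy'+C|h|(Y+|h|).$$
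By (2.3) and (2.4),
$$\langle\delta_h\sigma,\delta_he\rangle=\tfrac12\big\langle(E+E(\cdot+h))\delta_he,\delta_he\big\rangle+\tfrac12\delta_h(\operatorname{tr}E)\,\delta_h\mu\ge K^{-1}|\delta_he|^2.$$
Korn's inequality gives $Y\le C\|\zeta\delta_he\|_{L^2}+C|h|$, and Young's inequality finishes the proof. □

### 5.2. An oscillating shear load

**LEMMA 5.2.** *Fix $Q$, $K$ and $0<\gamma<1/12$. Let $\bar f$ be smooth, with no $\bar f^\ell$ vanishing at $y=0$, and put $\varepsilon=\rho^\gamma$. If $\rho>0$ is small enough, there is no $K$-solution for*
$$p^\ell=s_\ell\big(\bar f^\ell+\varepsilon\cos(2\pi\ell y_1/\rho)\,\tau_1\big),\qquad\ell=1,\dots,L,$$
*whatever the numbers $s_\ell\in[1/K,1]$.*

The load does not oscillate in $y_2$, and (2.3) ties the strain along $y_1$ to the strain along $y_2$. We show that the strain then oscillates too little to balance the load.

*Proof.* Suppose there is a $K$-solution. All estimates below hold on any fixed smaller concentric box, with constants $C,c>0$ independent of $\rho$. "Bounded" has the same meaning. A *slice* is a set $y_n=t$ in such a box.

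*Step 1: the slow directions.* Let $h$ be the shift by $\rho$ in $y_1$ or, for $n=3$, any small shift in $y_2$. Then $|\delta_hp|\le C|h|$. By Lemma 5.1 and the trace theorem, the quotient $\rho^{-1}(w(y_1+\rho,\cdot)-w)$ is bounded in $H^1$, and so is $\partial_2w$ when $n=3$.

For $n=3$, let $\tau$ be the unit vector along $\partial_2$. By (2.3), $\sqrt\mu=|e(\tau,\tau)|$, and $e(\tau,\tau)$ is a combination of $\partial_2w$ and $w$ with smooth coefficients. Hence
$$\sqrt\mu\ \text{ is bounded in }H^1.\tag{5.1}$$
For $n=2$ this holds because $\mu$ is constant. As $|e|^2=d\mu$, both $e$ and $\sigma$ are bounded in $L^2$ on almost every slice.

Now let $h$ tend to zero along the $y_1$-axis in Lemma 5.1. We obtain $\zeta\partial_1w\in H^1$ and, after absorbing the contribution of $\bar f$,
$$\|\zeta\partial_1w\|_{H^1}^2\le C+C\frac\varepsilon\rho\sum_\ell\Big|\int_\Sigma J\zeta^2\sin(2\pi\ell y_1/\rho)\,\partial_1w_1^\ell\,dy'\Big|.\tag{5.2}$$
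For $v\in H^1(Q)$ vanishing near $\partial Q\setminus\Sigma$ we have
$$\Big|\int_\Sigma\sin(2\pi\ell y_1/\rho)\,v\,dy'\Big|\le C\rho^{1/2}\|v\|_{H^1}.\tag{5.3}$$
To see this, replace the trace of $v$ by its mean over $0<y_n<\rho$ and integrate by parts in $y_1$. From (5.2) and (5.3) we get the preliminary bound $\|\partial_1w\|_{H^1}\le C\rho^{-1/2}$.

*Step 2: a better bound for $\partial_1w$.* Put $z=|\partial x/\partial y_1|\,e_{11}$. Then $z=\partial_1w_1+\tilde w$, where $\tilde w$ is a combination of the $w_i$ with smooth coefficients. Let $A$ denote averaging over $(y_1,y_1+\rho)$, and write
$$\bar z=Az,\qquad q=z-\bar z.$$
By Step 1, both $|z|$ and $\bar z$ are bounded in $H^1$, and
$$\|q\|_{L^2}\le C\rho^{1/2},\qquad\|\partial_nq\|_{L^2}\le C\rho^{-1/2}.$$

For a smooth, compactly supported $\chi(y')\ge0$, consider the slice integrals
$$m(t)=\int\chi|q|^2dy',\qquad b(t)=\int\chi(|z|^2-|\bar z|^2)\,dy'.$$
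Their difference is
$$b-m=2\int\chi\,\bar z\cdot q\,dy'=2\int\big((1-A^*)(\chi\bar z)\big)\cdot z\,dy'.$$
This is at most $C\rho\|\partial_1(\chi\bar z)(\cdot,t)\|_{L^2}$ in absolute value. Hence $\|b-m\|_{L^2}\le C\rho$, and so $\|b\|_{L^1}\le C\rho$.

Also $\|b'\|_{L^2}\le C$, because $|z|$ and $\bar z$ are bounded in $H^1$ and hence in $L^2$ on slices. Comparing $b$ with its means over intervals of length $\rho^{2/3}$ gives $|b|\le C\rho^{1/3}$. With $t_0=\rho^{4/3}$ it follows that
$$m(0)\le\frac2{t_0}\int_0^{t_0}m\,dt+Ct_0\|\partial_nq\|_{L^2}^2\le C\big(\rho^{1/3}+\rho t_0^{-1/2}+t_0/\rho\big)\le C\rho^{1/3}.$$

Insert $\partial_1w_1=q+(\bar z-\tilde w)$ in (5.2). Use the last estimate for $q$, and (5.3) for $\bar z-\tilde w$. Together with Step 1, this bounds the tangential gradient $\nabla'e$:
$$\|\nabla'e\|_{L^2}^2\le C\varepsilon\rho^{-5/6}.\tag{5.4}$$

*Step 3: the load cannot be balanced.* Test (2.2) with $\varphi(y')$ times an approximation of the indicator of $\{y_n<t\}$. For almost every $t$, and all $\varphi\in H^1_0$ of the smaller bottom,
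$$\Big|\int_{y_n=t}J\,\sigma_{in}\cdot\varphi_i\,dy'+\int_\Sigma J\,p_i\cdot\varphi_i\,dy'\Big|\le Ct\|\varphi\|_{H^1}.\tag{5.5}$$
Fix $\chi$ as above with $\chi(0)>0$. The choice $\varphi=\chi\bar f$ shows that $\int_{y_n=t}\chi\sqrt\mu\,dy'\ge c$ for small $t$ and $\rho$. By the Cauchy–Schwarz inequality and (5.1),
$$\int_{y_n=t}\chi\frac{\mu}{1+d\mu}\,dy'\ge c.\tag{5.6}$$

Let $0<\theta<1$ and $D=\theta^{-1/2}\rho^{-11/12}$. By (5.4) there is a $t<\theta\varepsilon\rho$ for which (2.3), (5.5) and (5.6) hold on the slice and $\|\nabla'e(\cdot,t)\|_{L^2}\le CD$. Evaluate $e$ on this slice. For $k=1,\dots,L$ put
$$\psi=\chi\cos(2\pi ky_1/\rho)\frac{e^k_{nn}}{1+|e|^2},\qquad\varphi_1=\psi\,e_{nn},\qquad\varphi_n=-\psi\,e_{1n},$$
with $\varphi_2=0$ if $n=3$. Apart from the factor $\chi\cos(2\pi ky_1/\rho)$, the field $\varphi$ is a bounded Lipschitz function of $e$. Hence $\|\varphi\|_{H^1}\le C(\rho^{-1}+D)$.

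The first integral in (5.5) vanishes, because $E$ is symmetric:
$$\sigma_{in}\cdot\varphi_i=\psi\,(\sigma_{1n}\cdot e_{nn}-\sigma_{nn}\cdot e_{1n})=\psi\mu\,(E_{1nnn}-E_{nn1n})=0.$$
In the second integral, expand the products of cosines and integrate each oscillating term by parts in $y_1$. The result is
$$\frac{\varepsilon s_k}2\int J\chi\frac{(e_{nn}^k)^2}{1+|e|^2}\,dy'+O(\rho D).$$
Sum over $k$ and use $|e_{nn}|^2=\mu$ and (5.6). We arrive at
$$c\,\varepsilon\le C\theta\varepsilon+C\theta^{-1/2}\rho^{1/12},$$
with constants independent of $\theta$. Fix $\theta$ with $C\theta<c/2$. Then $\rho^\gamma\le C'\rho^{1/12}$, which is false for small $\rho$. □

### 5.3. Proof of Theorem 3.1

Fix a box $Q$, an integer $K$ and a nonempty set $\mathcal I\subset\{1,\dots,L\}$. Let $S$ be the set of $f\in X^\beta$ such that $(s_\ell f^\ell)_{\ell\in\mathcal I}$ has a $K$-solution in $Q$ for some $s_\ell\in[1/K,1]$.

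The set $S$ is closed. Indeed, along a convergent sequence in $S$ the displacements are bounded in $H^2_{\rm loc}(Q)$, by the interior case of Lemma 5.1. For a subsequence they converge weakly in $H^1(Q)$ and strongly in $H^1_{\rm loc}(Q)$, the tensors converge weak\*, and the $s_\ell$ converge. These convergences preserve (2.2)–(2.4), the bounds, and the constancy of $\mu$.

The set $S$ has empty interior. Smooth scenarios with no $\bar f^\ell$ vanishing at $y=0$ are dense. Number the loads in $\mathcal I$ consecutively and add the oscillation of Lemma 5.2, cut off outside $\overline\Sigma$. Its $C^{0,\beta}$ norm is $O(\rho^{\gamma-\beta})$, which tends to zero if $\beta<\gamma<1/12$. For an unsupported body, restore the balance by smooth loads of size $O(\varepsilon)$ supported in $\Gamma'\setminus\overline\Sigma$. For small $\rho$ the resulting scenario is not in $S$.

Choose countably many boxes so that every ball centred on $\Gamma'$ contains one of them. By Lemma 2.1, a scenario for which the theorem fails lies in one of the countably many sets $S$, with $\mathcal I$ the set of active loads. □

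### 5.4. The weighted problem

From now on **C** holds. For an unsupported body we work modulo rigid motions. Consider
$$v(p)=\min_{E\in\mathcal E}\sup_w\{2(p,w)-a_E(w)\}.\tag{$W_p$}$$
The set $\mathcal E$ is weak\* compact and contains a positive multiple of $I$. So saddle points exist, and they form a product set [8, Ch. VI]. At a saddle point $(E,w)$, the tuple $w$ is an equilibrium displacement for $E$ and $p$, and $E$ maximizes $a_E(w)$ over $\mathcal E$. In particular $\|e(w)\|_{L^2}\le C\|p\|_{L^2}$, and (2.3) holds on any box where $E$ is uniformly positive definite.

Let $(E',w')$ be a saddle point for $p'$. Adding the inequalities $a_E(w')\le a_{E'}(w')$ and $a_{E'}(w)\le a_E(w)$ and using equilibrium, we get
$$a_E(w'-w)+a_{E'}(w'-w)\le2(p'-p,w'-w).\tag{5.7}$$
Since $|(p^\ell,u)|^2\le a_E(w^\ell)a_E(u)$, the compliances $\gamma_\ell(p)=(p^\ell,w^\ell)$ are independent of the saddle point and continuous in $p$. So is their sum $v(p)$.

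If no $p^\ell$ is zero, define the scenario $\Xi(p)$ by
$$\Xi(p)^\ell=\sqrt{v(p)/\gamma_\ell(p)}\;p^\ell.$$
The map $\Xi$ is continuous. A solution of $(W_p)$ has compliance $v(p)$ under each load of $\Xi(p)$, and $(W_p)$ minimizes the mean of these compliances with weights $\gamma_\ell/v$. Hence:

- the optimal designs for $\Xi(p)$ are exactly the solutions of $(W_p)$;
- if $\lambda$ is a strictly positive multiplier for $f\ne0$, then $\Xi\big((\sqrt{\lambda_\ell}f^\ell)_\ell\big)=f$.

### 5.5. Proof of Theorem 3.2

An optimal design remains optimal when the inactive loads are deleted. It therefore suffices to show, for all $L$, $Q$ and $K$, that the following set $S\subset X^\infty$ is nowhere dense. A scenario belongs to $S$ if it has a multiplier with all $\lambda_\ell\ge1/K$ and an optimal design with
$$E\in C^\infty(\overline Q),\qquad E\succeq K^{-1}I\ \text{ on }Q,\qquad\|E\|_{C^{31}(\overline Q)}\le K.$$
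For each $f\in S$ fix such $\lambda$ and $E$, put $p=(\sqrt{\lambda_\ell}f^\ell)_\ell$, and fix a saddle point $(E,w)$ of $(W_p)$. By elliptic regularity, $w$ is smooth up to $\Sigma$.

Suppose that $S$ is dense in a nonempty open set $\mathcal O$. After shrinking $\mathcal O$, there is a smaller box $Q'$ with bottom $\Sigma'$ on which no load of a scenario in $\mathcal O$ vanishes. For $f\in S\cap\mathcal O$ we then have $\mu>0$ on $\Sigma'$.

We shall turn (2.3) into a second, hidden constraint, and that one into a contradiction. The pattern is borrowed from Dirac's analysis of constrained Hamiltonian systems [7]. In this subsection $a,b,c,d\in\{1,2\}$ are tangential indices and $\nabla$ is the covariant derivative of the surface. On the surface,
$$e_{ab}(u)=\tfrac12(\nabla_au_b+\nabla_bu_a)+\mathrm{II}_{ab}u_3,$$
where $\mathrm{II}$ is the suitably signed second fundamental form.

*Step 1: passage to limits.* Let $\Xi(p')\in\mathcal O$. We claim that $(W_{p'})$ has a saddle point $(E',w')$ with two properties:

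- $E'\succeq K^{-1}I$ on $Q$ and $\|E'\|_{C^{30}(\overline Q)}\le K$;
- up to a positive factor for each load, $e(w')$ is a limit in $C^1(\overline{Q'})$ of strains belonging to scenarios in $S\cap\mathcal O$.

Take $f_j\in S\cap\mathcal O$ tending to $\Xi(p')$. For a subsequence, $p_j\to p_\infty$, and $E_j\to E'$ both weak\* and in $C^{30}(\overline Q)$. By lower semicontinuity $E'$ solves $(W_{p_\infty})$. Since $\Xi(p_\infty)=\Xi(p')$, it also solves $(W_{p'})$.

Corresponding loads of $p'$ and $p_\infty$ are positive multiples of each other, and so are the strains they cause in $E'$ on $Q$. Finally, by (5.7) the strains $e(w_j)$ converge in $L^2(Q)$ to the strain for $p_\infty$. Elliptic regularity bounds them in $H^{30}(Q')$. This proves the claim.

*Step 2: loads that do almost no work.* Let $f\in S\cap\mathcal O$, with its $p,E,w$ and $e=e(w)$. Let $g$ be a smooth balanced scenario compactly supported in $\Sigma'$. For small $t>0$, Step 1 gives a saddle point $(E_t,w_t)$ for $p+tg$. Put $\eta_t=e(w_t-w)$.

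By (5.7) and Korn's inequality, $\|\eta_t\|_{L^2(Q)}\le Ct$. As $\eta_t$ is bounded in $H^{30}(Q')$ and $H^3\subset C^1$, interpolation gives
$$\|\eta_t\|_{C^1(\overline{Q'})}\le C\|\eta_t\|_{L^2(Q)}^{9/10}.\tag{5.8}$$
We claim that if
$$|(g,w_t-w)|\le C\|\eta_t\|^2_{C^1(\overline{Q'})}\quad\text{for small }t,\tag{5.9}$$
then at every point of $\Sigma'$
$$g_a\in\operatorname{span}\{e_{kl}\},\qquad g_a\cdot e_{33}=g_3\cdot e_{a3}.\tag{5.10}$$

Indeed, (5.7)–(5.9) give $\|\eta_t\|_{L^2(Q)}^2\le Ct^{2.8}$, and then (5.8) gives $\|\eta_t\|_{C^1}\le Ct^{1.26}$. Subtracting the two boundary conditions, we find
$$-t\,g_i=(E_t-E)_{i3kl}\,e_{kl}+o(t).$$
Linear subspaces of $\mathbb R^{3\times L}$ are closed. Hence $g_i=H_{i3kl}e_{kl}$ for some tensor $H$ with the symmetries of an elasticity tensor. Now (5.10) follows from (2.3).

*Step 3: the hidden constraint.* Let $h_{abcd}$ be a smooth tangential tensor field with compact support in $\Sigma'$, with the symmetries of an elasticity tensor and with $h_{abab}=0$. Define $g$ by
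$$(g,u)=\int h_{abcd}\,e_{cd}\cdot e_{ab}(u)\,dS,$$
that is,
$$g_a=-\nabla_b(h_{abcd}e_{cd}),\qquad g_3=\mathrm{II}_{ab}h_{abcd}e_{cd}.$$
Both $e$ and $e+\eta_t$ satisfy (2.3), so
$$2(g,w_t-w)=-\int h_{abcd}\,(\eta_t)_{ab}\cdot(\eta_t)_{cd}\,dS.$$
Thus (5.9) holds. Since $g_3\cdot e_{a3}=0$, (5.10) puts $g_a$ in the five-dimensional space
$$\Pi=\operatorname{span}\{e_{11},e_{12},e_{22},e_{13},e_{23}\}\subset\mathbb R^L.$$

Fix a point. There we may prescribe $h$ freely and take $\nabla h=0$. Let $\xi\perp\Pi$, and define symmetric $2\times2$ matrices $T_b$ by $(T_b)_{cd}=\xi\cdot\nabla_be_{cd}$. Then $h_{abcd}(T_b)_{cd}=0$ for all trace-free $h$.

For a unit tangent vector $z$, let $Y_b$ be the symmetric part of $z\otimes\tau_b$. The last identity says that, for some number $\kappa$,
$$\sum_b(Y_b\otimes T_b+T_b\otimes Y_b)=\kappa I$$
as operators on symmetric $2\times2$ matrices. Apply both sides to $N=z^\perp\otimes z^\perp$, which is orthogonal to $Y_1$ and $Y_2$. We get $\sum_b\langle T_b,N\rangle Y_b=\kappa N$. As $Y_1,Y_2,N$ are independent, $\langle T_b,N\rangle=0$. Since $z$ is arbitrary, $T_b=0$. We have proved that
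$$\nabla_ce_{ab}\in\Pi\quad\text{on }\Sigma',\text{ for every }f\in S\cap\mathcal O.\tag{5.11}$$

*Step 4: the contradiction.* The pairs $\omega=(\omega_{ab},\omega_{cab})$, symmetric in $a,b$, form a space of dimension nine. At each point of $\Sigma'$ define a linear map from this space to $\mathbb R^L$ by
$$Z(u)\omega=\omega_{ab}\,e_{ab}(u)+\omega_{cab}\,\nabla_ce_{ab}(u).$$
By (5.11), $Z(w)$ has rank at most five, and its range is orthogonal to $e_{33}$.

Choose $f\in S\cap\mathcal O$ and $x_0\in\Sigma'$ for which this rank takes its largest value $k$. Near $x_0$ the rank is constant. So there is a smooth field $\omega$ with $Z(w)\omega=0$ and $\omega(x_0)\ne0$. Let $\chi$ be smooth and supported near $x_0$, with $\chi(x_0)=0$ and $\nabla\chi(x_0)=0$. Define
$$(g,u)=\int\chi\;e_{33}\cdot Z(u)\omega\,dS.$$

By Step 1, $Z(w_t)$ has rank at most $k$. Write it in blocks adapted to the kernel and range of $Z(w)$. For small $t$ the leading $k\times k$ block is invertible, so its Schur complement vanishes. Hence, uniformly on the support of $\chi$,
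$$|e_{33}\cdot Z(w_t-w)\omega|\le C|Z(w_t-w)|^2,$$
and (5.9) holds again.

Integration by parts gives, at $x_0$,
$$g_b=\omega_{cab}\,(\nabla_a\nabla_c\chi)\,e_{33},\qquad g_3=0.$$
By (5.10), $\omega_{cab}\nabla_a\nabla_c\chi=0$ at $x_0$. The Hessian of $\chi$ is arbitrary, so $\omega_{cab}(x_0)$ is skew in $c,a$. Being also symmetric in $a,b$, it vanishes. Then $\omega_{ab}e_{ab}=0$ at $x_0$. Since $e_{11},e_{12},e_{22}$ are independent, $\omega(x_0)=0$, a contradiction. □

### 5.6. Proof of Theorem 3.3

We use the stress formulation of [6, 11]. Regard an $L$-tuple of stresses as a $3\times L$ matrix $\sigma$, and put
$$N(\sigma)=\operatorname{tr}(\sigma\sigma^T)^{1/2},\qquad W=N^2.$$
Both functions are convex, and analytic where $\sigma$ has rank three. There $\sigma=PO$ with $P\succ0$ and $OO^T=I$, and $DN(\sigma)=O$.

*Step 1: ellipticity.* Let $\sigma$ have rank three and suppose that $D^2W(\sigma)[M,M]=0$. Then $\langle O,M\rangle=0$ and $D^2N(\sigma)M=0$. The second equation says that $O$ is stationary in the direction $M$. So $M=\dot PO$ with $\dot P$ symmetric (compare [10]), and the first equation gives $\operatorname{tr}\dot P=0$. Such an $M$ cannot have rank one.

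Let $\mathcal D\psi=\operatorname{cof}\nabla^2\psi$ be the Airy operator, applied to $\psi\in H_0^2(\Omega)^L$. The Fourier transform of $\mathcal D\psi$ is $-(\xi^\perp\otimes\xi^\perp)\otimes\hat\psi$, a $3\times L$ matrix of rank at most one. By Plancherel's theorem, for constant $\sigma_0$ of rank three,
$$\int_\Omega D^2W(\sigma_0)[\mathcal D\psi,\mathcal D\psi]\,dx\ge c\|\psi\|_{H^2}^2.\tag{5.12}$$
This is the step that fails in space, because of the layers in Example 2.

*Step 2: the weighted problem near $p_0=\sigma_0\nu$.* For $p\in X^\beta$ choose a divergence-free stress $\sigma_p\in C^{0,\beta}(\overline\Omega)$ with $\sigma_p\nu=p$. We may take it continuous and affine in $p$, with $\sigma_{p_0}=\sigma_0$. To construct it, integrate the balanced load $p-p_0$ along $\Gamma$ to get boundary data for an Airy function, and extend these data to $\Omega$.

By (5.12), the system $\mathcal D^*(D^2W(\sigma_0)\mathcal D\psi)=\mathcal D^*F$ is strongly elliptic and uniquely solvable in $H_0^2$. The Schauder estimate for such systems [12, §6.4] states that $\|\psi\|_{C^{2,\beta}}\le C\|F\|_{C^{0,\beta}}$. For $p$ near $p_0$, the implicit function theorem therefore gives a small $\psi\in C^{2,\beta}\cap H_0^2$ such that
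$$\mathcal D^*DW(\sigma)=0,\qquad\sigma=\sigma_p+\mathcal D\psi.$$
By elliptic regularity, $\sigma$ is smooth if $p$ is.

With $\sigma=PO$ and $N=N(\sigma)$, put
$$E=\frac{r^+}NP,\qquad e=\frac N{r^+}O=\frac{DW(\sigma)}{2r^+}.$$
The equation $\mathcal D^*e=0$ is Saint-Venant's condition, so $e=e(w)$ on the simply connected domain $\Omega$. Moreover $Ee=\sigma$, $\operatorname{tr}E=r^+$, and $ee^T=\mu I$ with $\mu>0$. Hence $(E,w)$ is a saddle point of $(W_p)$, and $E$ is positive definite on $\overline\Omega$.

Any other solution $E'$ also forms a saddle point with $w$. So $\operatorname{tr}E'=r^+$, and the self-equilibrated stress $(E'-E)e$ equals $\mathcal D\psi'$ for some $\psi'\in H_0^2$. On the segment from $Ee$ to $E'e$ the function $N$ has the constant value $r^+\sqrt\mu$. Therefore $D^2W(\sigma)[\mathcal D\psi',\mathcal D\psi']=0$. Inequality (5.12) persists for $\sigma$ uniformly close to $\sigma_0$. It gives $\psi'=0$, and hence $E'=E$.

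*Step 3: the worst case.* The multipliers of $f$ are the maximizers of the continuous function $\lambda\mapsto v((\sqrt{\lambda_\ell}f^\ell)_\ell)$ on the simplex. Put $\bar\sigma_\lambda=(\sqrt{\lambda_\ell}\bar\sigma^\ell)_\ell$. For $\bar f$, Step 2 and continuity show that this function equals $|\Omega|N(\bar\sigma_\lambda)^2/r^+$.

At a maximizer, $\bar\sigma_\lambda$ has rank three. Otherwise some $\bar\sigma^k$ has distance $c>0$ from its range. Moving a fraction $t$ of the weight to that load gives a value of $N$ of at least $\sqrt{1-t}\,N(\bar\sigma_\lambda)+c\sqrt t$, which is larger for small $t$.

Thus Step 2 applies near $\bar\sigma_\lambda\nu$ for every $\lambda$ in the compact set of multipliers of $\bar f$. By continuity, the multipliers of any $f$ near $\bar f$ lie near this set. Every optimal design for $f$ solves the corresponding weighted problem, so it is the design found in Step 2. □
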